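# Exact Second-Order Cost of Differential Privacy in Goodness-of-Fit Tests for Frequency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A goodness-of-fit test on a differentially private (DP) frequency table keeps its non-private limiting power whenever the noise is of smaller order than the sampling error. First-order theory therefore cannot tell how far such a procedure can be improved. We determine the next order, expressed as the number of observations lost to privacy. The table is multinomial with public total $n$ and a fixed number $K\ge3$ of cells, and the null probabilities are positive. Power is averaged over a sphere of local alternatives, and the budget $\epsilon$ is bounded with $\epsilon\sqrt n\to\infty$.

We give lower bounds and matching constructions, with exact constants, in three situations: a private test designed for one null; an arbitrary release that must serve all nulls in a neighborhood; and the cell-wise geometric release underlying the procedure of Li, Wang and Xu (2022). The first and third constants are explicit, and the second is the value of a minimum-variance problem. For equiprobable cells and small $\epsilon$, the three losses are about $10.96/\epsilon^2$, $15/\epsilon^2$ and $24/\epsilon^2$ when $K=3$. For large $K$ they are asymptotic to $16(\log K)/\epsilon^2$, $8K/\epsilon^2$ and $8K/\epsilon^2$. Allowing $(\epsilon,\delta)$-DP with $\delta=o(\epsilon^K)$ does not lower the two optimal constants.

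**Keywords** *deficiency; goodness-of-fit; lower bound; optimality; second-order efficiency*

## 1 Introduction

An agency holding a confidential frequency table can support a goodness-of-fit test in two ways. It can ask for the null hypothesis and return a private decision. Alternatively, it can publish one private table on which users test hypotheses of their own choosing. Under differential privacy (Dwork et al., 2006), both practices cost some power, and the agency needs to know how much of the cost is avoidable.

Much work concerns tests on tables with independent noise in each cell. Vu and Slavković (2009) derive sample size adjustments, Gaboardi et al. (2016) correct the null distribution of Pearson's statistic, and Kifer and Rogers (2017) improve the statistic by projection. Li, Wang and Xu (2022) recommend cell-wise geometric noise followed by a remapping, a choice motivated by the optimality theorem of Ghosh et al. (2012) for one count. They establish valid tests when $\epsilon\sqrt n\to\infty$, compare powers by simulation, and ask for $(\epsilon,\delta)$-DP mechanisms with good inferential properties. These works do not bound the power of all competing procedures.

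Exact power bounds are known for two cells. Awan and Slavković (2018, 2020) find optimal one-sided and unbiased two-sided binomial tests, and Awan and Vadhan (2023) extend the one-sided theory to other privacy definitions. For more cells, sample complexity is known up to constant factors (Acharya et al., 2018; Canonne et al., 2019). Chen et al. (2026) obtain first-order efficient tests for one-parameter families under Gaussian DP. Neither kind of result separates efficient procedures in the regime of Li et al. (2022), where privacy is free to first order. For releases, Brenner and Nissim (2010) show that no mechanism for three or more cells is optimal for all users, and Padakandla et al. (2018) determine the least asymptotic $L_1$ distortion. Neither paper treats power.

We work in the regime of Li et al. (2022) and measure lost power in observations, following the notion of deficiency of Hodges and Lehmann (1970). We find the least deficiency of a private test, of a private release, and of a test based on cell-wise geometric noise. To our knowledge, these are the first exact second-order bounds for private tests on three or more cells.

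The bounds show where improvement is possible. For three equiprobable cells and small $\epsilon$, dependent noise removes three eighths of the loss of the cell-wise release, and no release removes more. For many equiprobable cells, every release loses at least a constant times $K/\log K$ as much as a test designed for its null.

Section 2 gives definitions, and Section 3 presents the mechanisms. Section 4 states the main theorems, Section 5 compares the constants, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Review of DP and Deficiency

Let $\mathcal X_n$ be the set of tables of $K$ non-negative integers with sum $n$. The number of records that must be replaced to turn $x$ into $x'$ is $d(x,x')=\|x-x'\|_1/2$.

**Definition 2.1** (Differential Privacy). A mechanism $\mathcal M$ on $\mathcal X_n$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(x)\in E)\le e^\epsilon P(\mathcal M(x')\in E)+\delta$ for all events $E$ whenever $d(x,x')=1$. It is $\epsilon$-DP if this holds with $\delta=0$.

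We identify a test with its rejection probability $\phi:\mathcal X_n\to[0,1]$, and call it private if its decision is private. It has level $\alpha$ if its size is at most $\alpha$.

**Cell-wise Mechanism.** Geometric noise with parameter $\epsilon$ has probabilities proportional to $e^{-\epsilon|j|}$, $j\in\mathbb Z$. Its variance is
$$\sigma^2(\epsilon)=\frac{2e^{-\epsilon}}{(1-e^{-\epsilon})^2},$$
which is asymptotic to $2/\epsilon^2$ as $\epsilon\to0$. Replacing a record changes two cells, so the cell-wise $\epsilon$-DP mechanism adds independent noise with parameter $\epsilon/2$ to each cell. The Opt, Lap and TLap mechanisms of Li et al. (2022), run with that parameter, are post-processings of it.

Put $m=K-1$, $H=\{z\in\mathbb R^K:\sum_k z_k=0\}$ and $\mathbb A=H\cap\mathbb Z^K$. A probability vector $p$ with positive entries defines an inner product $\langle z,z'\rangle_p=\sum_k z_kz_k'/p_k$ on $H$. Write $|\cdot|_p$ for its norm, $\mathbb S_p$ for its unit sphere, and $d\theta$ for the uniform probability on $\mathbb S_p$.

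We observe $X\sim\text{Multinomial}(n,q)$ and test $H_0:q=p$. As in Wald (1943), let $\beta_n(\phi,p)$ be the power averaged over the alternatives $q=p+\lambda\theta/\sqrt n$, $\theta\in\mathbb S_p$. Let $\beta_n^*(p)$ be its maximum over all level-$\alpha$ tests, private or not. This maximum converges to $\pi(\lambda)=P\{\chi^2_m(\lambda^2)>\rho^2\}$, where $\rho^2$ is the upper $\alpha$ quantile of $\chi_m^2$.

**Definition 2.2** (Deficiency). The deficiency of a level-$\alpha$ test is
$$D_n(\phi,p)=\frac{2n\{\beta_n^*(p)-\beta_n(\phi,p)\}}{\lambda\pi'(\lambda)}.$$

Discarding $D=o(n)$ observations multiplies $\lambda$ by $\sqrt{1-D/n}$, which lowers $\pi(\lambda)$ by about $D\lambda\pi'(\lambda)/(2n)$. This is why $D_n$ is read as a number of observations.

**Condition (A).** The quantities $K\ge3$, $\alpha\in(0,1)$ and $\lambda>0$ are fixed, and $p$ has positive entries. The sequence $\epsilon_n$ is bounded, and $a_n=\epsilon_n\sqrt n\to\infty$.

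## 3 Optimal Mechanisms

For a null $p$ and a real vector $x$ with sum $n$, put $y=(x-np)/\sqrt n$. The averaged likelihood ratio and its limit are
$$L_{n,p}(y)=\int\prod_k\Big(1+\frac{\lambda\theta_k}{p_k\sqrt n}\Big)^{x_k}d\theta,\qquad \ell(|y|_p)=\int e^{\lambda\langle\theta,y\rangle_p-\lambda^2/2}\,d\theta .$$
The function $\ell$ has positive derivative on $(0,\infty)$. Our tests use the score
$$t_{n,p}(x)=a_n\,\frac{L_{n,p}(y)-\ell(\rho)}{\ell'(\rho)}.$$

Each test has a threshold $u\in\{-1,0,1\}$, drawn independently of the data. Among the laws of $u$ giving size exactly $\alpha$, we take one that maximizes $P(u=0)$. Lemma 2 shows that such a law exists for large $n$.

> **Algorithm 1: Direct Test.**
>
> 1. Form the provisional decision to reject if $t_{n,p}(X)>u$.
> 2. Find the least number $J$ of records whose replacement changes that decision.
> 3. Reverse the decision with probability $e^{-\epsilon_nJ}/(1+e^{-\epsilon_n})$.

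**Remark 1.** Scoring a table by its distance to a significance boundary is due to Johnson and Shmatikov (2013). Related mechanisms are studied by Asi and Duchi (2020) and D'Oliveira et al. (2021). Our contribution for Algorithm 1 is its second-order optimality.

For releases, call a probability mass function $\nu$ on $\mathbb A$ *admissible* if $\nu(z)\le e^{\epsilon d(z,z')}\nu(z')$ for all $z,z'$. Adding $N\sim\nu$ to the table is $\epsilon$-DP. Define
$$V(\epsilon,p)=\inf_{\nu\text{ admissible}}E|N-EN|_p^2 .$$

The best noise depends on $p$, so we select it with a pilot estimate. Fix $\tau>0$ and a compact set $\mathcal P$ of positive probability vectors. Choose finitely many $p^j\in\mathcal P$ and a continuous partition of unity $(\omega_j)$ on $\mathbb R^K$ with the following property: if $p\in\mathcal P$ and $\omega_j(p)>0$, then $e^{-\tau}\le p_k/p_k^j\le e^\tau$ for all $k$. Let $\nu_j$ be an admissible law with exponential tails and $E|N-EN|_{p^j}^2\le e^\tau V(\epsilon_n,p^j)$, as supplied by Lemma 4(b).

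> **Algorithm 2: Release.**
>
> 1. Obtain $\hat X$ from the cell-wise mechanism with budget $n^{-1/4}\epsilon_n$. Draw $j$ with probability $\omega_j(\hat X/n)$.
> 2. Draw $N$ with probabilities proportional to $\nu_j^{\,1-n^{-1/4}}$.
> 3. Publish $j$ and a table $X^*\in\mathcal X_n$ nearest to $X+N$ in Euclidean distance.
>
> A user with null $p$ rejects if $t_{n,p}(X^*-E[N\mid j])>u$.

By composition, this release is $\epsilon_n$-DP. The published counts are non-negative integers with the correct total.

## 4 Goodness-of-Fit Test

Let $G_1,\dots,G_K$ be independent standard normal variables, and define
$$D_{\rm dir}(\epsilon,p)=\frac{\sigma^2(\epsilon)}{K-1}\,E\Big(\max_k\frac{G_k}{\sqrt{p_k}}-\min_k\frac{G_k}{\sqrt{p_k}}\Big)^2,$$
$$D_{\rm rel}(\epsilon,p)=\frac{V(\epsilon,p)}{K-1},\qquad D_{\rm cell}(\epsilon,p)=\frac{\sigma^2(\epsilon/2)}{K}\sum_k\frac1{p_k}.$$
None of these constants depends on $\alpha$ or $\lambda$.

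### 4.1 Testing a Specified Null

**Theorem 1.** *Assume (A).*

*(a) If $\delta_n=o(\epsilon_n)$, every sequence $\phi_n$ of $(\epsilon_n,\delta_n)$-DP level-$\alpha$ tests of $p$ satisfies*
$$\liminf_{n\to\infty}\frac{D_n(\phi_n,p)}{D_{\rm dir}(\epsilon_n,p)}\ge1 .$$

*(b) Algorithm 1 is $\epsilon_n$-DP. Applied to any nulls $p_n\to p$, it satisfies $D_n(\phi_n,p_n)/D_{\rm dir}(\epsilon_n,p)\to1$.*

### 4.2 Testing from a Release

A release could consist of the decision of Algorithm 1 for one null. A lower bound specific to releases must therefore involve several nulls. A shrinking neighborhood is enough. Let $B_n$ be the set of probability vectors $p'$ with $|p'-p|_p\le r_n$, where $r_n\to0$ and $r_n\sqrt n\to\infty$.

**Theorem 2.** *Assume (A).*

*(a) Let $\delta_n=o(\epsilon_n^K)$, and consider any $(\epsilon_n,\delta_n)$-DP releases, with arbitrary output spaces. For each $p'\in B_n$, let $\phi_{n,p'}$ be a level-$\alpha$ test of $p'$ computed from the $n$th release. Then*
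$$\liminf_{n\to\infty}\ \sup_{p'\in B_n}\frac{D_n(\phi_{n,p'},p')}{D_{\rm rel}(\epsilon_n,p)}\ge1 .$$

*(b) For every $p\in\mathcal P$ and all nulls $p_n\to p$, the tests of Algorithm 2 satisfy*
$$\limsup_{n\to\infty} \frac{D_n(\phi_n,p_n)}{D_{\rm rel}(\epsilon_n,p)}\le e^{3\tau}.$$

Since $\tau$ is arbitrary, the constant in (a) is exact.

**Theorem 3.** *Assume (A), and let $X^*$ be the cell-wise $\epsilon_n$-DP release.*

*(a) For tests computed from $X^*$, the bound of Theorem 2(a) holds with $D_{\rm cell}$ in place of $D_{\rm rel}$.*

*(b) Let $p_n\to p$. Subtract $(\sum_kX_k^*-n)/K$ from each cell, and reject if the score $t_{n,p_n}$ of the result exceeds $u$. Then $D_n(\phi_n,p_n)/D_{\rm cell}(\epsilon_n,p)\to1$.*

**Remark 2.** Theorem 3(a) covers the Opt, Lap and TLap tests of Li et al. (2022), with any remapping or bias correction, once they are calibrated to level $\alpha$. Theorems 1(a) and 2(a) cover fixed $\epsilon$ with $\delta=1/n$, the choice made in their experiments. With that choice, approximate DP gives no second-order gain over the best pure DP procedures.

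**Remark 3.** If $\epsilon_n\to0$, the score in all three constructions can be replaced by $a_n(|y|_p-\rho)$, where $|y|_p^2$ is Pearson's statistic. The tests then do not depend on $\lambda$.

## 5 Comparison of the Procedures

**Proposition 1.** *Let $K\ge3$ and $\epsilon>0$.*

*(a) For each positive $p$ there is $c_p>0$, not depending on $\epsilon$, such that*
$$(1+c_p)D_{\rm dir}\le D_{\rm rel}\le D_{\rm cell}\le4\cosh^2(\epsilon/4)\,D_{\rm rel}.$$

*(b) For $K=3$ and uniform $p$, we have $|D_{\rm rel}-\tfrac{15}2\sigma^2(\epsilon)|\le1$. The law $\nu(z)\propto e^{-\epsilon d(z,0)}$ attains $D_{\rm rel}$ to within one observation.*

*(c) For uniform $p$,*
$$D_{\rm rel}\ge2K\sigma^2(\epsilon),\qquad \liminf_{\epsilon\to0}\epsilon^2D_{\rm rel}\ge\frac{8K(K-4)}{K-1},$$
*whereas $D_{\rm dir}\sim8\sigma^2(\epsilon)\log K$ as $K\to\infty$.*

The law in (b) is a lattice version of the $K$-norm mechanism of Hardt and Talwar (2010). See Padakandla et al. (2018) for its role under $L_1$ loss.

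Table 1: Values of $\epsilon^2D$ as $\epsilon\to0$ for a uniform null. The direct-test entries use standard moments of the normal range. In the last row, $K\to\infty$ is taken after the other limits.

| $K$ | Direct test | Best release | Cell-wise release |
|---|---|---|---|
| 3 | $6+9\sqrt3/\pi\approx10.96$ | 15 | 24 |
| 10 | $\approx22.5$ | between 53.3 and 80 | 80 |
| 18 | $\approx29.2$ | between 118.5 and 144 | 144 |
| large | $\sim16\log K$ | $8K-O(1)$ | $8K$ |

The gap between tests and releases has a geometric explanation. Power is lost only at tables close to the rejection boundary, and only through noise perpendicular to that boundary. A direct test knows the perpendicular direction at each table. For a release, the boundaries of different nulls pass near the same table in every direction.

## 6 Conclusion

For a fixed number of cells and $\epsilon\sqrt n\to\infty$ with $\epsilon$ bounded, we have identified the least second-order loss of average power under DP. Publishing a table costs strictly more than answering one test whenever $K\ge3$. At a uniform null, the ratio is of order $K/\log K$. Among releases, cell-wise noise can be improved by at most the factor $4\cosh^2(\epsilon/4)$.

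We have not found a closed form for $V(\epsilon,p)$ in general. Our limits also do not cover tables whose number of cells grows with $n$.

## Supplementary Material

### S1 The Boundary Layer

Each limit statement can be checked along subsequences, so assume $\epsilon_n\to\epsilon\in[0,\infty)$. Fix nulls $p_n\to p$. Estimates proved for every such sequence hold uniformly over $B_n$.

Write $P$, $L_n$ and $t_n$ for the null law, likelihood ratio and score at $p_n$. Norms, inner products and spheres without a subscript refer to $p$. Put $\theta_n(x)=y/|y|$, defined arbitrarily at $y=0$. Let $\varphi_p$ be the standard Gaussian density of $(H,|\cdot|_p)$, with volume measured in the first $m$ coordinates. Let $f$ be the value at $\rho$ of the $\chi_m$ density. Positive constants $c,C$ do not depend on $n$.

Since $\sum_k\theta_k=0$, Taylor expansion shows that $L_{n,p}(y)$ is smooth in $(n^{-1/2},p,y)$, including at $n^{-1/2}=0$. The logarithm of its integrand is
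$$\lambda\langle\theta,y\rangle_p-\frac{\lambda^2}2+\frac1{\sqrt n}\sum_k\Big(\frac{\lambda^3\theta_k^3}{3p_k^2}-\frac{\lambda^2y_k\theta_k^2}{2p_k^2}\Big)+O(n^{-1}).$$
Together with Stirling's formula, this gives, uniformly for bounded $y$,
$$\begin{aligned}L_n(y)&=\ell(|y|_{p_n})+n^{-1/2}h_1(y)+O(n^{-1}),\\ P(x)&=n^{-m/2}\varphi_{p_n}(y)\{1+n^{-1/2}h_2(y)+O(n^{-1})\}.\end{aligned}\tag{1}$$
Here $h_1$ and $h_2$ are odd in $y$ and smooth in $(p_n,y)$.

The function $L_n$ is convex and converges to $\ell(|\cdot|)$ locally in $C^1$. Hence, for fixed $T$, the set $\{|t_n|\le T\}$ shrinks to the sphere $|y|=\rho$. Uniformly for $|t_n(x)|\le T$ and $|z|\le T/\epsilon_n$,
$$\begin{gathered}t_n(x+z)=t_n(x)+\epsilon_n\langle\theta_n(x),z\rangle+o(1),\\ \theta_n(x+z)=\theta_n(x)+o(1),\qquad P(x+z)=P(x)\{1+o(1)\},\end{gathered}\tag{2}$$
where the last relation is for lattice points.

Also, if $|u|\le1$ and exactly one of $t_n(x),t_n(x')$ exceeds $u$, then
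$$\epsilon_n|x-x'|\ge c\min\{|t_n(x)|,a_n\}-C.\tag{3}$$
Indeed, the segment from $x$ to $x'$ contains a point where $t_n=u$, and $t_n$ is $C\epsilon_n$-Lipschitz within distance $\sqrt n$ of that point.

Let $\mu_n$ be $a_n/f$ times the null law of $(t_n(X),\theta_n(X))$ on $\mathbb R\times\mathbb S$.

**Lemma 1.**

*(a) $\mu_n\{|t|\le T\}\le CT$ for all $T\ge1$.*

*(b) $\mu_n$ converges vaguely to $dt\,d\theta$.*

*(c) $P(t_n(X)>0)=\alpha+o(1/a_n)$.*

*Proof.* Let $\tilde X=X+U$, where $U$ is independent of $X$ and uniform on the lattice cell $\{z\in H:|z_k|\le1/2,\ k\le m\}$. Define $\tilde\mu_n$ from $\tilde X$ in the same way as $\mu_n$ from $X$. By (1) and polar coordinates, the density of $\tilde\mu_n$ tends to 1 locally uniformly and is bounded on $\{|t|\le ca_n\}$.

On that set, $|t_n(\tilde X)-t_n(X)|\le C$. This gives (a) for $T\le ca_n/2$. For larger $T$, use the total mass $a_n/f$.

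For (b), let $\mu$ be a subsequential vague limit. By (2), shifting $t$ by an independent $\epsilon\langle\theta,U\rangle$ turns $\mu$ into $dt\,d\theta$. This finishes the case $\epsilon=0$.

Suppose $\epsilon>0$. The shift preserves $\theta$, so $\mu$ gives no mass to null sets of directions, and $\mu=\mu_\theta(dt)\,d\theta$. By (2), $\mu_\theta$ is invariant under translation by $\epsilon\langle\theta,z\rangle$ for all $z\in\mathbb A$ and almost every $\theta$. Since $m\ge2$, these translations are dense for almost every $\theta$. Thus $\mu_\theta$ is a multiple of Lebesgue measure. The shift by $\epsilon\langle\theta,U\rangle$ leaves it unchanged, so the multiple is 1.

For (c), we claim that
$$P(t_n(\tilde X)\le0)=\int_{L_n\le\ell(\rho)}\varphi_{p_n}(1+n^{-1/2}h_2)\,dy+O(n^{-1}).$$
On cells inside the region, the midpoint rule has relative error $O(n^{-1})$. Cells meeting its boundary have total mass $O(n^{-1/2})$ and relative density error $O(n^{-1/2})$. This proves the claim.

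In direction $\theta\in\mathbb S_{p_n}$, the region has radius $\rho-n^{-1/2}h_1(\rho\theta)/\ell'(\rho)+O(n^{-1})$. Both odd terms integrate to zero, so the probability is $1-\alpha+O(n^{-1})$. Finally, (b) and (2) give
$$\frac{a_n}f\{P(t_n(\tilde X)>0)-P(t_n(X)>0)\}\to\int\epsilon\,E\langle\theta,U\rangle\,d\theta=0.\qquad\square$$

We next express deficiency as a weighted rate of disagreement with a likelihood ratio test. This way of avoiding separate expansions of two power functions goes back to Bickel et al. (1981). Put
$$\mathcal R_n(\phi)=\frac{2a_n}f\,E\big[\,|t_n|\,|\phi-1(t_n>0)|\,\big].$$

The function $\Lambda(y)=\ell(|y|)$ satisfies $\varphi_p\,\lambda\partial_\lambda\Lambda=-\operatorname{div}(\varphi_p\nabla\Lambda)$. Integrating over $|y|>\rho$ gives $\lambda\pi'(\lambda)=f\ell'(\rho)$. Substituting $L_n=\ell(\rho)+\ell'(\rho)t_n/a_n$ in $\beta_n=E[L_n\phi]$ now yields
$$\epsilon_n^2D_n(\phi,p_n)=\mathcal R_n(\phi)-\mathcal R_n(\phi_n^*)+\frac{2a_n^2\ell(\rho)}{f\ell'(\rho)}(\alpha-E\phi),$$
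where $\phi_n^*$ is the Neyman–Pearson test. By Lemma 1, its threshold on the $t_n$ scale tends to zero, and so $\mathcal R_n(\phi_n^*)\to0$. Therefore, for level-$\alpha$ tests,
$$\epsilon_n^2D_n(\phi,p_n)\ge\mathcal R_n(\phi)-o(1),\quad\text{with equality if the size is }\alpha.\tag{4}$$

**Lemma 2.** *Suppose tests $\phi_{n,u}$, $u\in\{-1,0,1\}$, have the following properties.*

*(i) $|\phi_{n,u}-1(t_n>0)|\le C\exp(-c\min\{|t_n|,a_n\})$.*

*(ii) There are mean-zero variables $\zeta_\theta$ such that, for almost every $(t,\theta)$, we have $\phi_{n,u}(x_n)\to P(t+\zeta_\theta>u)$ whenever $(t_n(x_n),\theta_n(x_n))\to(t,\theta)$.*

*Then, for large $n$, some mixture of the three tests has size exactly $\alpha$ and weight tending to 1 on $u=0$. Every such mixture satisfies $\epsilon_n^2D_n\to\int E\zeta_\theta^2\,d\theta$.*

*Proof.* On $\{|t_n|\le T\}$, apply Lemma 1(b), property (ii) and the extended continuous mapping theorem. The range $T<|t_n|\le a_n$ is uniformly negligible as $T\to\infty$, by (i) and Lemma 1(a). The range $|t_n|>a_n$ contributes $O(a_n^2e^{-ca_n})$, because $E|t_n|\le Ca_n$. With Lemma 1(c), we obtain
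$$\frac{a_n}f(E\phi_{n,u}-\alpha)\to-u,\qquad \mathcal R_n(\phi_{n,u})\to\int E(\zeta_\theta-u)^2d\theta .$$
A weight $o(1)$ on $u=1$ or $u=-1$ thus corrects the size of $\phi_{n,0}$. Now use (4). $\square$

### S2 Proof of Theorem 1

**Lemma 3.** *Let $s,h>0$ and let $g:\mathbb R\to[0,1]$ be measurable. Suppose that $g(t\pm s)\le e^hg(t)$ almost everywhere, and that the same holds for $1-g$. Then*
$$2\int|t|\,|g(t)-1(t>0)|\,dt\ge s^2\sigma^2(h).$$

*Proof.* Put $b=e^{-h}$. For $v\in(0,1)$, let $e_+=1-g(vs)$ and $e_-=g((v-1)s)$. For almost every $v$, the constraints give $e_++be_-\ge b$ and $e_-+be_+\ge b$. Moving $j$ steps away from zero leaves at least the fraction $b^j$ of either error. Hence the sum of the integrand over $t\in s(v+\mathbb Z)$ is at least
$$\begin{aligned}s\sum_{j\ge0}b^j\{(j+v)e_++(j+1-v)e_-\}&=s\,\frac{v(e_++be_-)+(1-v)(e_-+be_+)}{(1-b)^2}\\&\ge\frac{sb}{(1-b)^2}.\end{aligned}$$
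Integrate with respect to $2s\,dv$. $\square$

Let $\Delta(\theta)=\max_k\theta_k/p_k-\min_k\theta_k/p_k$. This is the maximum of $\langle\theta,r\rangle$ over the steps $r\in\mathbb A$ with $d(r,0)=1$. A standard Gaussian vector in $H$ has coordinates $\sqrt{p_k}G_k-p_k\sum_j\sqrt{p_j}G_j$, and its length is independent of its direction. Therefore
$$D_{\rm dir}(\epsilon_n,p)=\sigma^2(\epsilon_n)\int\Delta(\theta)^2d\theta .$$

*Part (a).* Choose positive integers $j_n$ with $j_n\epsilon_n\to h$. Take $j_n=1$ if $\epsilon>0$, and take any $h>0$ if $\epsilon=0$. For each step $r$, group privacy gives $\phi_n(x+j_nr)\le e^h\phi_n(x)+o(1)$, since $j_n\delta_n\to0$. The same holds for $1-\phi_n$.

Weight $\mu_n$ by $\phi_n(X)$. Along a subsequence, the weighted measures converge vaguely to $g(t,\theta)\,dt\,d\theta$ with $0\le g\le1$. By (2),
$$g(t+h\langle\theta,r\rangle,\theta)\le e^hg(t,\theta)$$
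almost everywhere, and likewise for $1-g$. Lower semicontinuity and Lemma 3, with $s=h\Delta(\theta)$, give
$$\liminf\mathcal R_n(\phi_n)\ge h^2\sigma^2(h)\int\Delta^2d\theta .$$
Apply (4), and let $h\to0$ if $\epsilon=0$.

*Part (b).* Let $\tilde J=J$ on the provisional rejection region and $\tilde J=1-J$ elsewhere. Replacing a record changes $\tilde J$ by at most 1. The algorithm rejects with probability $P(\tilde J+\xi\ge1)$, where $\xi$ is geometric with parameter $\epsilon_n$. It is therefore $\epsilon_n$-DP.

Property (i) of Lemma 2 follows from (3). For (ii), let $(t_n,\theta_n)\to(t,\theta)$ and use (2).

- If $\epsilon>0$, then $J\to\lceil|t-u|/(\epsilon\Delta(\theta))\rceil$ unless the ratio is an integer.
- If $\epsilon=0$, then $\epsilon_nJ\to|t-u|/\Delta(\theta)$.

In both cases (ii) holds, with $\zeta_\theta$ equal to $\Delta(\theta)$ times the limit in law of $\epsilon_n\xi$. Its variance is $\Delta(\theta)^2\lim\epsilon_n^2\sigma^2(\epsilon_n)$, and Lemma 2 completes the proof. $\square$

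### S3 Proof of Proposition 1

*Part (a).* Let $N$ be admissible with finite variance, and let $v\in\mathbb R^K$. Lemma 3, applied to $g(t)=P\{t+v^T(N-EN)>0\}$, gives
$$\operatorname{Var}(v^TN)\ge\sigma^2(\epsilon)(\max_kv_k-\min_kv_k)^2.\tag{5}$$
Thus $\theta\mapsto\operatorname{Var}\langle\theta,N\rangle/\sigma^2(\epsilon)$ is a quadratic form dominating $\Delta^2$. Its spherical average is $E|N-EN|^2/(m\sigma^2(\epsilon))$.

Among quadratic forms dominating $\Delta^2$, the least average is attained, by compactness. It exceeds $\int\Delta^2d\theta$, because the unit ball of $\Delta$ is a polytope of dimension at least two and so is not an ellipsoid. This proves the first inequality.

Now let $\xi$ be the cell-wise noise vector, with coordinate average $\bar\xi$. Given $\sum_k\xi_k$, its law is a translate of an admissible law, and its mean is $\bar\xi\mathbf 1$ by symmetry. Hence
$$V\le E|\xi-\bar\xi\mathbf 1|^2=mD_{\rm cell}.\tag{6}$$
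Finally, (5) with coordinate vectors gives $V\ge\sigma^2(\epsilon)\sum_k1/p_k$, and $\sigma^2(\epsilon/2)=4\cosh^2(\epsilon/4)\sigma^2(\epsilon)$. In particular, all three constants are of order $\epsilon^{-2}$ when $\epsilon$ is bounded.

*Part (b).* Put $b=e^{-\epsilon}$ and $\kappa=b/(1-b)^2=\sigma^2(\epsilon)/2$. The set $\mathbb A\setminus\{0\}$ splits into six sectors $\{ir+jr':i\ge1,\ j\ge0\}$, where $r,r'$ are consecutive steps around the hexagon. In a sector, $d(z,0)=i+j$ and $\|z\|_2^2=2(i^2+ij+j^2)$.

For admissible $\nu$, both $\nu(z)b^{-i-j}$ and $\|z\|_2^2$ are non-decreasing in $i$ and $j$. Non-decreasing functions of independent variables are non-negatively correlated (Harris, 1960). So the conditional mean of $\|N\|_2^2$ in a sector is at least its mean under weights $b^{i+j}$, which is $10\kappa+2$.

Admissibility also gives $\nu(0)\le1/\sum_zb^{d(z,0)}=1/(1+6\kappa)$. Consequently,
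$$E\|N\|_2^2\ge\frac{6\kappa(10\kappa+2)}{1+6\kappa}=10\kappa+\frac{2\kappa}{1+6\kappa},$$
with equality for the mean-zero law $\nu\propto b^{d(z,0)}$.

A lattice translation makes $\|EN\|_2^2\le2/3$, the squared covering radius. Since $|z|_p^2/m=\frac32\|z\|_2^2$, the value $15\kappa+3\kappa/(1+6\kappa)$ is at least $D_{\rm rel}$ and exceeds it by at most 1.

*Part (c).* By (5), $\operatorname{Var}(N_i-N_j)\ge4\sigma^2(\epsilon)$ for $i\ne j$. Summing over pairs gives $E\|N-EN\|_2^2\ge2m\sigma^2(\epsilon)$, which is the first bound. The statement about $D_{\rm dir}$ holds because the mean squared range of $K$ standard normal variables is asymptotic to $8\log K$.

For the remaining bound, take nearly optimal laws as $\epsilon\to0$, translated to have bounded means. The laws of $\epsilon N$ are tight, and their rescaled mass functions have uniformly Lipschitz logarithms. By the Arzelà–Ascoli theorem, a subsequence converges to a locally Lipschitz probability density $\nu$ on $H$ with $\partial_{ij}\nu\ge-\nu$ almost everywhere. Here $\partial_{ij}$ is the derivative in the direction that raises $z_i$ and lowers $z_j$ at unit rate. By Fatou's lemma, it suffices to show $\int\|z\|_2^2\,\nu\ge8(K-4)$.

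Consider the cone where the coordinates in a set $I$ are positive and the other $l=K-|I|$ are negative. For $i\in I$ and $j\notin I$, put
$$s=\sum_{k\in I}z_k,\qquad Q=\sum_{k\in I}z_k^2,\qquad F_{ij}=z_i^2|z_j|/s^2 .$$
A line in the direction of $\partial_{ij}$ that meets the cone does so in a half-line starting where $F_{ij}=0$. Integration by parts over the cone gives
$$\int F_{ij}\nu\ge-\int F_{ij}\,\partial_{ij}\nu=\int\nu\,\partial_{ij}F_{ij}.$$
We have $\sum_{i,j}F_{ij}=Q/s$ and $\sum_{i,j}\partial_{ij}F_{ij}=2+(l-2)Q/s^2$. Conditionally on the cone, therefore,
$$E\big[Q\{1/s-(l-2)/s^2\}\big]\ge2 .$$
If $l>2$, the factor in braces is at most $1/\{4(l-2)\}$, so $EQ\ge8(l-2)$. This bound is trivial for $l\le2$. The same argument for the negative coordinates gives $8(|I|-2)$. Add the two bounds and average over cones. $\square$

### S4 Proofs of Theorems 2 and 3

Let $W_M=\{z\in\mathbb A:|z|\le M/\epsilon\}$. For a non-negative function $\nu$ on $W_M$, define its sum of squares by
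$$\mathrm{SS}(\nu)=\min_{z_0\in H}\sum_{z\in W_M}\nu(z)|z-z_0|^2 .$$

**Lemma 4.** *The following hold uniformly for $\epsilon>0$ in a bounded set.*

*(a) Suppose $\nu(z)\le e^{\epsilon d(z,z')}\nu(z')$ on $W_M$. For all large $R$ and all $M>3R$,*
$$\mathrm{SS}(\nu)\ge\{V(\epsilon,p)-Ce^{-cR}\epsilon^{-2}\}\sum_{z\in W_{M-3R}}\nu(z).$$

*(b) For each $\tau>0$, some admissible law has $E|N-EN|^2\le e^\tau V(\epsilon,p)$ and $\nu(z)\le C_\tau\epsilon^me^{-c\epsilon|z|}$.*

*Proof.* (a) Fix $z_0$. Let $A$ and $A'$ be the sets of lattice points within $R/\epsilon$ and $2R/\epsilon$ of $z_0$. Outside $A$ we have $|z-z_0|^2\ge V$ when $R$ is large. The claim follows if $A$ misses $W_{M-3R}$.

Otherwise $A'\subset W_M$. Define, on all of $\mathbb A$,
$$\nu'(z)=\max_{v\in A}\nu(v)e^{-\epsilon d(z,v)} .$$
This is a multiple of an admissible law. It is at most $\nu$ on $W_M$ and equals $\nu$ on $A$. At least $c\epsilon^{-m}$ lattice points lie within $1/\epsilon$ of any point of $A$, so $\max_A\nu\le C\epsilon^m\sum_{W_M}\nu$. Hence
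$$\nu'(z)\le C\epsilon^me^{-c\epsilon|z-z_0|}\sum_{W_M}\nu\qquad(z\notin A').\tag{7}$$
Apply the definition of $V$ to $\nu'$, and the bound $|z-z_0|^2\ge V$ to $\nu-\nu'$. This gives
$$\sum_{W_M}\nu(z)|z-z_0|^2\ge V\sum_{W_M}\nu-\sum_{z\notin A'}\nu'(z)|z-z_0|^2 .$$
By (7), the last sum is at most $Ce^{-cR}\epsilon^{-2}\sum_{W_M}\nu$.

(b) Take an admissible $\nu$ with variance at most $e^{\tau/2}V$, translated so that its mean $z_0$ is bounded. Form $\nu'$ as above. Then $\nu'\le\nu$, and Chebyshev's inequality shows that $\nu'$ has mass at least $1-C/R^2$. For $R$ large in terms of $\tau$, its normalization has the required variance. The tail bound follows from (7) outside $A'$ and from $\nu\le C\epsilon^m$ inside $A'$. $\square$

**Reduction for the lower bounds.** Let $\nu_w(x)$ be the probability that the release outputs $w$ on table $x$. For a general output space, use densities with respect to the sum of the finitely many output laws, and read sums over $w$ as integrals. Any test of $p'$ computed from the release has $\mathcal R_n$ at least
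$$\underline{\mathcal R}(p')=\frac{2a_n}f\sum_w\min_\pm\sum_x\nu_w(x)P_{p'}(x)\,(t_{n,p'}(x))_\pm ,$$
where $t_\pm$ are the positive and negative parts. We average this quantity over $B_n$.

Fix $M$, and define $W_M$ with $\epsilon_n$. Let $O_n$ be the set of tables $x$ with $|x/n-p|\le r_n-(\rho+1)/\sqrt n$. Then $|O_n|\sim n^m\operatorname{vol}(B_n)$. Each table lies in at most $|W_M|$ of the windows $x+W_M$. Since a minimum of sums is at least the sum of the minima,
$$\underline{\mathcal R}(p')\ge\frac{2a_n}{f|W_M|}\sum_{x\in O_n}\sum_w\min_\pm\sum_{z\in W_M}\nu_w(x+z)P_{p'}(x+z)\,(t_{n,p'}(x+z))_\pm .\tag{8}$$

For fixed $x\in O_n$, integrate only over the nulls $p'=x/n-y/\sqrt n$ with $|y|\le\rho+1$, all of which lie in $B_n$. By smoothness in $(n^{-1/2},p',y)$, the map $y\mapsto L_{n,p'}(y)$ converges in $C^1$ to $\ell(|y|)$, uniformly in $x$. Change variables to $t=t_{n,p'}(x)$ and $\theta=y/|y|$. By (1), on $|t|\le M$,
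$$\frac{a_n}f\,n^mP_{p'}(x)\,dp'=\{1+o(1)\}\,dt\,d\theta .$$
By (2), we may replace $P_{p'}(x+z)$ by $P_{p'}(x)$, and $t_{n,p'}(x+z)$ by $t+\epsilon_n\langle\theta,z\rangle$. The resulting error in the average is $o(1)$, because $\sum_w\sum_{z\in W_M}\nu_w(x+z)=|W_M|$.

Any variable $Z$ with $|Z|\le M$ satisfies
$$2\int_{-M}^M\min_\pm E(t+Z)_\pm\,dt=\operatorname{Var}Z,$$
as is seen by splitting the integral at $-EZ$. Also, $\int\langle\theta,z\rangle^2d\theta=|z|^2/m$. Averaging (8) and using (4), we conclude that
$$\sup_{p'\in B_n}D_n(\phi_{n,p'},p')\ge\min_{x\in O_n}\frac{\sum_w\mathrm{SS}(\nu_w(x+\cdot))}{m|W_M|}-o(\epsilon_n^{-2}).\tag{9}$$

**Proof of Theorem 2(a).** Fix $x\in O_n$ and put
$$\check\nu_w(z)=\min_{v\in W_M}\nu_w(x+v)e^{\epsilon_nd(z,v)} .$$
This function is at most $\nu_w(x+\cdot)$ and satisfies the hypothesis of Lemma 4(a). By group privacy, for $z\in W_M$,
$$\sum_w\{\nu_w(x+z)-\check\nu_w(z)\}\le\sum_{v\in W_M}d(z,v)\,e^{\epsilon_nd(z,v)}\delta_n\le C_M\epsilon_n^{-K}\delta_n=o(1).$$
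Since $\mathrm{SS}$ is monotone, Lemma 4(a) bounds the right side of (9) below by
$$\frac{|W_{M-3R}|}{|W_M|}\cdot\frac{V(\epsilon_n,p)-Ce^{-cR}\epsilon_n^{-2}}m-o(\epsilon_n^{-2}).$$
Let $n\to\infty$, then $M\to\infty$, and then $R\to\infty$. $\square$

**Proof of Theorem 3(a).** In (9), decrease $\nu_w(x')$ to zero whenever $\|w-x'\|_\infty>R/\epsilon_n$. Keep only the outputs $w$ whose remaining support meets $x+W_{M-CR}$. For a suitable $C$, the whole of that support lies in $x+W_M$.

As a function of $\xi=w-x'$, the truncated weight is symmetric in the coordinates and is supported on vectors with a fixed sum. Its centroid is therefore $\bar\xi\mathbf1$. It follows that
$$\sum_w\mathrm{SS}(\nu_w(x+\cdot))\ge|W_{M-CR}|\;E\big[\,|\xi-\bar\xi\mathbf1|^2\,1(\|\xi\|_\infty\le R/\epsilon_n)\big].$$
The variables $\epsilon_n\xi$ have uniformly exponential tails. Take limits in the same order as before, and use the equality in (6). $\square$

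**Proofs of Theorems 2(b) and 3(b).** Both tests reject when $t_n(x+Z_n)>u$ for a random $Z_n\in H$. We check two properties.

1. The variables $\epsilon_n|Z_n|$ have exponential tails, uniformly in $x$ and large $n$.
2. Along a subsequence, $\epsilon_nZ_n$ converges in law to one mean-zero $Z$ for all tables with $x/n\to p$.

Given these, (3) and (2) verify the hypotheses of Lemma 2 with $\zeta_\theta=\langle\theta,Z\rangle$. Hence $\epsilon_n^2D_n\to E|Z|^2/m$.

For Theorem 3(b), $Z_n=\xi-\bar\xi\mathbf1$. Both properties are immediate, and (6) gives the constant.

For Algorithm 2, the tail bound of Lemma 4(b) places half the mass of $\nu_j$ within $C/\epsilon_n$ of zero. With admissibility, this gives $|\log(\epsilon_n^{-m}\nu_j(z))|\le C(1+\epsilon_n|z|)$. Raising $\nu_j$ to the power $1-n^{-1/4}$ therefore preserves exponential tails and changes the first two moments of $\epsilon_nN$ by $o(1)$.

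The projection satisfies $\|X^*-x\|_2\le2\|N\|_2$, which gives the first property. When $x/n\to p$, the projection has no effect with probability tending to one, and $\hat X/n\to p$ in probability. So $Z$ is a mixture, with weights $\omega_j(p)$, of the limits of the centered noises. Whenever $\omega_j(p)>0$, the variance of $\nu_j$ in the norm $|\cdot|_p$ is at most $e^{2\tau}V(\epsilon_n,p^j)\le e^{3\tau}V(\epsilon_n,p)$. $\square$

**Justification of Remark 3.** If $\epsilon_n\to0$, then (1) shows that $a_n(|y|_{p_n}-\rho)=t_n+o(1)$ wherever either score is bounded. Relations (2) and (3), and hence both hypotheses of Lemma 2, continue to hold when the decision is based on the Pearson score.
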